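\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\G}{\mathbb G}
\newcommand{\hh}{\mathfrak h}
\newcommand{\ve}{\varepsilon}
\newcommand{\pk}[1]{\mathbf P\{#1\}}
\newcommand{\E}{\mathbf E}
\newcommand{\oF}{\overline F}
\newcommand{\wT}{\widehat T}
\DeclareMathOperator{\dist}{dist}

\title{Stratification of Conditional Extreme Value Limits\\ in the Gumbel Domain}
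\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an arbitrary random vector in $\R^k$, $k\ge2$. We call a unit vector $\xi$ a limit direction if, given that $\xi^\top X$ is large, the excess and the residual have a non-degenerate joint limit, where the excess is asymptotically exponential and the residual is normalised by one scalar of larger order than the scale of the excess. No uniformity in $\xi$ is assumed. For $j\ge1$ we prove that the limit directions with exactly $j$ Gaussian residual coordinates lie on countably many $j$-dimensional Lipschitz surfaces. They split into countably many relatively closed sets, each tangent at every one of its points to the space of these coordinates. Together with a condition of Baire class one, this tangency characterises the fields of Gaussian spaces that can occur. The limit directions with no Gaussian coordinate are countable, except for those of an explicit gamma type. The latter lie on countably many curves and may be uncountable, but they are countable under the normalisation of the elliptical and Dirichlet theory. In particular, for $k\ge3$ the limit is Gauss-exponential in every limit direction outside a set of dimension at most $k-2$. Dirichlet distributions attain the dimension bound of every stratum.
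\end{abstract}

\section{Introduction}
Let $X$ be a random vector in $\R^k$, $k\ge2$, and let $\xi$ be a unit vector. We think of $\xi^\top X$ as the loss of a portfolio, and we call the orthogonal projection $P_\xi X$ onto $\xi^\perp$ the residual. Conditional extreme value theory \cite{HT,HR} is built on limit relations
\begin{equation}\label{eq:cev}
 \mathcal L\Bigl(\frac{\xi^\top X-r}{a(r)},\ \frac{P_\xi X-m(r)}{b(r)}\ \Big|\ \xi^\top X>r\Bigr)
 \Longrightarrow\mathcal L(V,Y),
\end{equation}
where $r$ increases to the upper endpoint of $\xi^\top X$. In the Gumbel case $V$ is exponential, and the question is what $Y$ can be.

If $X$ is standard Gaussian, then $Y$ is Gaussian and independent of $V$. This \emph{Gauss-exponential} limit persists, with $b(r)=\sqrt{ra(r)}$, for spherical vectors whose radius is unbounded and in the Gumbel max-domain of attraction \cite{EG,Berman}. Balkema and Embrechts \cite{BE} obtained it for a large class of densities with smooth, strictly curved level sets. Other limits appear in \cite{HKK,FS,H}, and in a single direction every non-degenerate law of $Y$ is possible.

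The expansion of Hashorva \cite{H} shows how the limit varies with the direction in one non-elliptical model. Let $X=RU$, with $R$ as above and $U$ an independent symmetrised Dirichlet vector with parameters $\alpha_1,\dots,\alpha_k$. Then $Y$ has a density on $\xi^\perp$ proportional to
\begin{equation}\label{eq:dir}
 e^{-|y|^2/2}\prod_{i\in L}|y_i|^{2\alpha_i-1},\qquad
 L:=\{i:\xi_i=0,\ \alpha_i\ne1/2\}.
\end{equation}
Thus the directions in which only $j$ Gaussian coordinates survive lie on spheres of dimension $j$, and the surviving coordinates are exactly those tangent to the sphere.

We prove that this pattern holds for every random vector. We consider all directions in which \eqref{eq:cev} holds with $V$ exponential, a non-degenerate limit and $a=o(b)$. The vector need not have a density, a radial representation, moments or a limit shape, and the normalisations in different directions need not be related. For $j\ge1$ the directions with $j$ Gaussian coordinates form a countably $j$-rectifiable set, and the spaces of Gaussian coordinates form a tangent field on it. Conversely, every tangent field arises in this way, from a density arbitrarily close to the Gaussian one. Directions without a Gaussian coordinate are countable, with one exception: limits involving a gamma variable can occur on a Cantor set. When $b(r)=\sqrt{ra(r)}$ and $m(r)=O(r)$, these are countable too. Under that normalisation a bivariate vector has at most countably many limit directions that are not Gauss-exponential, and any countable family of directions and non-degenerate residual laws can be prescribed.

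The reason is that two nearby directions select almost the same tail event at moderate levels, while at very high levels the angle between them is large compared with $a/b$. In between there is a level at which the two normalisations differ by a small but definite shear. If both normalised laws are close to one limit, the shear is almost a symmetry of that limit, and such symmetries produce Gaussian or gamma coordinates. To get exact tangency, we first remove the part of the shear that is already a symmetry.

The works \cite{EG,Berman,BE,HKK,FS,H} derive limits from assumptions on the distribution. Das and Resnick \cite{DR} study the consistency of the limits obtained by conditioning on each of two coordinates. We know of no earlier description of the exceptional directions of a general vector. Several of our tools have precedents. Symmetry groups of limit measures are central to \cite{BE}, and the normal--gamma alternative is that of Balkema, Kl\"uppelberg and Resnick \cite{BKR} for limits of exponential families. Sorting points by the symmetries of their blow-ups is the Federer--Almgren method; see \cite{White}. The model for a statement with a converse is the description of singular sets of convex functions in \cite{Z,Alberti}.

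Section~2 gives the definitions. Section~3 states the main theorem and discusses three examples, and Section~4 treats bivariate vectors and smooth families of portfolios. The proofs are in Section~5, with auxiliary lemmas in the appendix.

\section{Preliminaries}
We write $\Sp$ for the unit sphere of $\R^k$. A law is \emph{non-degenerate} if no affine hyperplane carries it. Gamma variables have unit rate and an arbitrary positive shape.

\begin{de}\label{de:limit}
A vector $\xi\in\Sp$ is a \emph{limit direction} of $X$ if \eqref{eq:cev} holds for some scalars $a(r),b(r)>0$ with $a(r)/b(r)\to0$ and some $m(r)\in\xi^\perp$, where $V$ is unit exponential and $(V,Y)$ is non-degenerate in $\R\times\xi^\perp$. It is a \emph{Berman direction} if, in addition, $\xi^\top X$ is unbounded above and one can take $b(r)=\sqrt{ra(r)}$ and $m(r)=O(r)$.
\end{de}

By convergence of types, the limit is unique up to replacing $Y$ by $\beta Y+d$ with $\beta>0$. The following notions are not affected by this change.

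\begin{de}\label{de:rank}
The \emph{Gaussian rank} of a limit direction $\xi$, or of its limit law, is the largest $j\le k-1$ such that, in suitable affine coordinates on $\xi^\perp$,
\begin{equation}\label{eq:rank}
 Y=\bigl(N,\ Z+(V+|N|^2/2)\psi\bigr).
\end{equation}
Here $N$ is standard Gaussian in $\R^j$, the variables $V,N,Z$ are independent, and $\psi\in\R^{k-1-j}$ is constant. The rank is $0$ if no $j\ge1$ qualifies. The \emph{Gaussian space} $T_\xi$ consists of the $e\in\xi^\perp$ for which $e^\top y$ is an affine function of the first $j$ coordinates of $y$.

A limit of rank $0$ is of \emph{gamma type} if there is an affine function $\ell$ such that $\ell(Y)$ or $\ell(Y)-V$ is a gamma variable independent of $V$.
\end{de}

Lemma~\ref{lem:sym} shows that $T_\xi$ does not depend on the representation. Rank $k-1$ means that the limit is Gauss-exponential. If $V$ and $Y$ are independent, then $\psi=0$, and the rank is the number of Gaussian coordinates that split off from $Y$ as an independent factor.

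A set is \emph{countably $j$-rectifiable} if it is covered by countably many Lipschitz images of subsets of $\R^j$. No null set is discarded, and for $j=0$ the term means countable. A unit vector $e$ is \emph{tangent} to a set $A$ at $x\in A$ if $(x_n-x)/|x_n-x|\to e$ for some $x_n\in A\setminus\{x\}$ with $x_n\to x$.

\begin{de}\label{de:field}
Let $E\subset\Sp$. For $\xi\in E$ let $T_\xi\subset\xi^\perp$ be a $j$-dimensional subspace, with orthogonal projection $\Pi_\xi$. We call $(T_\xi)$ a \emph{tangent field} on $E$ if, for every $\ve>0$, the set $E$ is a countable union of relatively closed subsets $A$ such that
\begin{itemize}
\item[(T1)] for each $\xi\in A$, all vectors tangent to $A$ at $\xi$ lie in $T_\xi$;
\item[(T2)] $\|\Pi_\xi-\Pi_{\xi'}\|\le\ve$ for all $\xi,\xi'\in A$.
\end{itemize}
\end{de}

Condition (T2) by itself says that $\xi\mapsto\Pi_\xi$ is of Baire class one. By (T1) and Lemma~\ref{lem:rect}, a set carrying a $j$-dimensional tangent field is countably $j$-rectifiable. The zero field is a tangent field on $E$ exactly when $E$ is countable.

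\section{Main Result}
Let $\mathcal G(X)$ be the set of limit directions of gamma type. Let $\mathcal R_j(X)$ be the set of the remaining limit directions that have Gaussian rank $j$.

\begin{theo}\label{th:main}
Let $k\ge2$ and $0\le j\le k-2$.
\begin{itemize}
\item[(i)] For every random vector $X$ in $\R^k$, the Gaussian spaces form a tangent field on $\mathcal R_j(X)$. In particular, $\mathcal R_j(X)$ is countably $j$-rectifiable and $\mathcal R_0(X)$ is countable.
\item[(ii)] For every $X$, the set $\mathcal G(X)$ is countably $1$-rectifiable and contains at most countably many Berman directions.
\item[(iii)] Conversely, let $(T_\xi)$ be a $j$-dimensional tangent field on a set $E\subset\Sp$, and let $\ve>0$. There is a random vector $X$, with density between $(1+\ve)^{-1}$ and $1+\ve$ times the standard Gaussian density, such that every $\xi\in E$ is a Berman direction in $\mathcal R_j(X)$ with Gaussian space $T_\xi$.
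\end{itemize}
\end{theo}

\begin{cor}\label{cor:dim}
Let $k\ge3$ and $1\le j\le k-2$. For every $X$, the limit directions of rank at most $j$ form a countably $j$-rectifiable set. In particular, the limit directions that are not Gauss-exponential have Hausdorff dimension at most $k-2$. Conversely, each countable union of $j$-dimensional $C^1$ submanifolds of $\Sp$ is contained in $\mathcal R_j(X)$ for some $X$.
\end{cor}

\begin{remark}[Scope]
Parts (i) and (ii) do not assert that limits exist. They also do not restrict the limit in one prescribed direction, such as a coordinate axis. For $k\ge3$, directions in which the residual coordinates need scales of different orders fall outside Definition~\ref{de:limit}.
\end{remark}

\begin{example}[Dirichlet scale mixtures]
Let $X=RU$ be as in the introduction, and let $u_2,\dots,u_k$ be an orthonormal basis of $\xi^\perp$. Apply \cite[Theorem~3.1]{H} in the direction $(1,\dots,1)$ to the vector with components $\xi^\top X$ and $(\xi+u_i)^\top X$. The minimal index set is $\{1\}$. The rank condition there holds because the coordinate vectors indexed by $L$ lie in $\xi^\perp$. If $\xi^\top X>r$ and another component is at most $r/2$, then $R>r\sqrt5/2$, an event which is negligible by the rapid-variation bound in \cite[Appendix~A]{H}. Taking ratios shows that every $\xi$ is a Berman direction, with $Y$ independent of $V$ and distributed according to \eqref{eq:dir}.

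The coordinates $Y_i$, $i\in L$, are non-Gaussian independent factors of $Y$. By Cram\'er's decomposition theorem,
\[
 T_\xi=\{e\in\xi^\perp:e_i=0\text{ for }i\in L\}.
\]
If no $\alpha_i$ equals $1/2$, then $\mathcal R_j(X)$ consists of the unit vectors with exactly $j+1$ non-zero coordinates. Hence one vector attains the dimension $j$ in Theorem~\ref{th:main}(i) for all $j$ at once.
\end{example}

\begin{example}[The scales must separate]
Let $X=(S,W)$, where $S$ is unit exponential and $W$ is an independent bounded non-degenerate vector in $\R^{k-1}$. Fix $\theta\in\R^{k-1}$. Given $S+\theta^\top W>r$ with $r$ large, the excess is exponential and independent of $W$, and $W$ has its original law tilted by $e^{\theta^\top w}$. So \eqref{eq:cev} holds with constant scales and a non-Gaussian residual on an open hemisphere. The condition $a=o(b)$ therefore cannot be dropped.
\end{example}

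\begin{example}[Uncountably many directions of gamma type]\label{ex:gamma}
Let $k=2$, $s_l:=4^{-l^2}$ and $C:=\{\sum_{l\ge1}\epsilon_ls_l:\epsilon_l\in\{0,1\}\}$. We first construct marks $\vartheta_1,\vartheta_2,\ldots\in(-1,2)\setminus C$. For $\theta\in C$ let $d_n^-$ and $d_n^+$ be the distances from $\theta$ to the nearest of the marks $-1,2,\vartheta_1,\dots,\vartheta_n$ on its left and on its right. We want
\begin{equation}\label{eq:marks}
 d_n^-\to0,\qquad d_{n+1}^-/d_n^-\to1,\qquad d_n^-/d_n^+\to0
 \qquad\text{for every }\theta\in C.
\end{equation}
In phase $l=1,2,\dots$ treat each $x=\sum_{i<l}\epsilon_is_i$ in turn. Starting from the nearest mark on the left of $x$, add marks one at a time until $x-s_{l+1}$ is reached, keeping the ratio of successive distances to $x$ in $[l/(l+1),1)$. Then add the mark $x+\sqrt{s_ls_{l+1}}$.

By induction, the clusters $C\cap[x,x+2s_l]$ are separated by marks before phase $l$, so treating one cluster does not affect the others. Let $\theta$ be in the cluster of $x$. If $\epsilon_l=1$, the last mark changes $d^-$ by a factor $1-o(1)$ and leaves $d^+$ unchanged. If $\epsilon_l=0$, it leaves $d^-\le3s_{l+1}$ unchanged and makes $d^+\sim\sqrt{s_ls_{l+1}}$. No other mark changes $d^+$, and $d^-\le3s_l$ after phase $l$. This gives \eqref{eq:marks}.

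Put $\Lambda_n:=n/\dist(\vartheta_n,C)$ and divide $(0,\infty)$ into consecutive stages of lengths $n\Lambda_n$. Let $\ell_n(t)$ rise linearly from $0$ to $\Lambda_n$ during stage $n$ and be constant before and after it. Define
\[
 Q_t(\vartheta):=\sum_n\ell_n(t)(\vartheta-\vartheta_n)_+,\qquad
 F_t(y):=\min_{-1\le\vartheta\le2}\{Q_t(\vartheta)-\vartheta y\}.
\]
Then $F_t$ is non-decreasing in $t$, at a rate at most $3/n$ from stage $n$ on. Let $(S,X_2)$ have density $\frac12e^{-t}\mathbf 1\{|y|<t\}$, and set $X_1:=S+F_S(X_2)$.

Fix $\theta\in C$. Given a large $r$, define $t$ by $r=t+Q_t(\theta)$, and suppose that $t$ is in stage $n+1$. The concave function $y\mapsto F_t(y)+\theta y$ attains its maximum $Q_t(\theta)$ at $m:=Q_t'(\theta)=o(t)$. On the right of $m$ its slope is at most $-d_{n+1}^+$. On the left its slope is at least $d_{n+1}^-$, and it is at most $d_n^-$ on $[m-\Lambda_i,m]$, where $\vartheta_i=\theta-d_n^-$. With $b:=1/d_n^-$ we have $b\to\infty$, $i\to\infty$ and $ib\le\Lambda_i\le t$. By \eqref{eq:marks},
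\[
 F_t(m+by)+\theta(m+by)-Q_t(\theta)\longrightarrow
 \begin{cases}y,&y<0,\\-\infty,&y>0,\end{cases}
\]
and for large $r$ the left side is at most $-|y|/2$ for all $y$.

Substitute $S=t+s$ and $X_2=m+by$. For large $r$, the event $X_1+\theta X_2>r$ forces $|y|<4s$. Also $X_1+\theta X_2-r$ tends to $s+y$ for $y<0$ and to $-\infty$ for $y>0$. By dominated convergence, the conditional law of $(s,y)$ tends to the density $e^{-s}\mathbf 1\{-s<y<0\}$. Thus $V$ and $-Y$ are independent unit exponentials. By the change of coordinates at the start of Section~5, the direction of $(1,\theta)$ belongs to $\mathcal G(X)$ for every $\theta\in C$.
\end{example}

\section{Applications}
In the plane the residual is one-dimensional, so a single scale $b$ is no restriction. Theorem~\ref{th:main} then leaves a short list of limits outside a countable set.

\begin{cor}\label{cor:plane}
Let $X$ be any random vector in $\R^2$. In all but countably many limit directions, $Y$ is an affine function of $N$, of $\Gamma$ or of $V+\Gamma$, where $N$ is standard normal, $\Gamma$ is a gamma variable, and each is independent of $V$. In all but countably many Berman directions the limit is Gauss-exponential.
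\end{cor}

On a countable set of directions the residual laws can be chosen freely.

\begin{prop}\label{pr:free}
Let $\xi_1,\xi_2,\ldots\in\Sp$ be distinct, and let $\nu_i$ be a non-degenerate law on $\xi_i^\perp$. There is a random vector $X$ for which each $\xi_i$ is a Berman direction with $Y\sim\nu_i$ independent of $V$.
\end{prop}

Constraints often confine portfolios to a surface of lower dimension, about which a statement for almost every $\xi\in\Sp$ gives no information. Tangency at every point does give information.

\begin{cor}\label{cor:family}
Let $X$ be any random vector in $\R^k$, and let $M\subset\Sp$ be a $C^1$ submanifold of dimension $j\ge1$. Outside a countably $(j-1)$-rectifiable set, every limit direction $\xi\in M\setminus\mathcal G(X)$ has a Gaussian space containing the tangent space of $M$ at $\xi$.
\end{cor}

For a curve of portfolios $\xi(s)$ consisting of Berman directions, it follows that the sensitivity $\xi'(s)^\top X$ is asymptotically normal, given a large loss, for all but countably many $s$.

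\section{Proofs}
\paragraph{Slopes.}
Write $X=(X_1,X')\in\R\times\R^{k-1}$ and $L_\theta:=X_1+\theta^\top X'$. The map $\xi(\theta):=(1,\theta)/|(1,\theta)|$ parametrises an open hemisphere. Since $X=P_\xi X+(\xi^\top X)\xi$ and $a=o(b)$, relation \eqref{eq:cev} for $\xi(\theta)$ is equivalent to the same relation for the pair $(L_\theta,X')$. The residual limit $Y$ is replaced by the vector $Y'$ of its last $k-1$ coordinates. Now $e^\top Y'=(P_\xi(0,e))^\top Y$, and the derivative of $\xi(\theta)$ in the direction $e$ is $P_\xi(0,e)/|(1,\theta)|$. So this derivative maps Gaussian spaces to Gaussian spaces, just as it maps tangent directions to tangent directions. Finitely many hemispheres cover $\Sp$, and each is a countable union of images of arbitrarily small closed cubes. It therefore suffices to prove (i) and (ii) for the corresponding sets of \emph{limit slopes} $\theta\in\R^{k-1}$. Limit laws now live on
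\[
 H:=\{(v,y)\in\R\times\R^{k-1}:v>0\}.
\]

\paragraph{Normalising maps.}
Let $\G$ be the group of maps
\[
 g(v,y)=\Bigl(\frac{v+\theta^\top y-r}{a},\ \frac{y-m}{b}\Bigr),\qquad a,b>0.
\]
We call $\theta$ the \emph{slope} of $g$, $r$ its \emph{level}, and $a,b$ its \emph{scales}. For two such maps,
\begin{equation}\label{eq:comp}
 g'g^{-1}\ \text{ has slope }\ \frac ba(\theta'-\theta)\ \text{ and scales }\ \frac{a'}a,\ \frac{b'}b.
\end{equation}
The norm of an affine map is the Euclidean norm of its coefficients, and $I$ is the identity. The set $\{g\in\G:\|g-I\|\le1/4\}$ is compact, and its elements have slopes of length at most $1/3$.

Let $g\nu$ denote the image of a measure $\nu$, and let $d_P$ be the Prokhorov metric. Write $\pi$ for the law of $X$ and $\pi_{\theta,r}$ for its law given $L_\theta>r$. Put
\[
 \oF_\theta(r):=\pk{L_\theta>r},\qquad r_\theta(p):=\inf\{r:\oF_\theta(r)\le p\}.
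\]
A \emph{version} of a limit law is its image under a map $(v,y)\mapsto(\alpha v,\beta y+d)$ with $\alpha,\beta>0$. It is the limit obtained by composing the normalising maps with this map, and it is assigned the same rank and Gaussian space.

For a limit law $\mu$, let $\hh(\mu)$ be the space of vector fields
\begin{equation}\label{eq:field}
 D=(\sigma v+e^\top y+c)\,\partial_v+(\lambda y+d)^\top\nabla_y
\end{equation}
such that $\int D\phi\,d\mu=0$ for all $\phi\in C_c^\infty(H)$. We call $e$ the \emph{tilt} of $D$ and write $\wT(\mu)$ for the space of tilts. These spaces are determined in Lemma~\ref{lem:sym}.

Finally, let $A(\mu,\eta,\delta)$ be the set of limit slopes $\theta$ such that
\begin{itemize}
\item[(A1)] some version of the limit law of $\theta$ is within $d_P$-distance $\eta$ of $\mu$;
\item[(A2)] whenever $0<\oF_\theta(r)<\delta$, we have $\inf_g d_P(g\pi_{\theta,r},\mu)\le\eta$, the infimum being over $g\in\G$ with slope $\theta$ and level $r$.
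\end{itemize}
Define $A^B(\mu,\eta,\delta)$ in the same way for Berman slopes, with two restrictions. The version in (A1) must come from maps with $b^2=ra$ and $m=O(r)$, and the maps in (A2) must satisfy $b^2=ra$. The following proposition is the main step.

\begin{prop}\label{pr:key}
Let $\mu$ be a limit law. For all sufficiently small $\eta>0$ and all $\delta>0$, the following statements hold, with $A:=A(\mu,\eta,\delta)$.
\begin{itemize}
\item[(a)] Every vector tangent to $A$ at a point of $A$ is within distance $1/2$ of $\wT(\mu)$.
\item[(b)] If $\mu$ and $\theta\in A$ have the same rank $j\ge1$, then every vector tangent to $A$ at $\theta$ lies in the Gaussian space of $\theta$.
\item[(c)] If $\mu$ has rank $0$, then all points of $A^B(\mu,\eta,\delta)$ are isolated.
\end{itemize}
\end{prop}

\begin{proof}
We prove the three statements together. Put $\mathcal C:=\{u:\dist(u,\wT(\mu))\ge|u|/2\}$. In cases (a) and (b), let $K\subset\G$ consist of the maps with slope in $\mathcal C$. In case (c), let it consist of the maps with $b^2=a$. Call $g$ a \emph{local symmetry} if $\int\phi\circ g\,d\mu=\int\phi\,d\mu$ whenever both $\phi$ and $\phi\circ g$ belong to $C_c(H)$.

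\emph{Step 1. There is $\ve\in(0,1/4)$ such that no $g\in K$ with $\|g-I\|=\ve$ is a local symmetry.}
Otherwise there are local symmetries $g_n\in K\setminus\{I\}$ tending to $I$. Along a subsequence, $(g_n-I)/\|g_n-I\|$ converges to a non-zero field $D$ of the form \eqref{eq:field}. Taylor's formula for $\phi\circ g_n$ shows that $D\in\hh(\mu)$. In cases (a) and (b) its tilt lies in $\mathcal C\cap\wT(\mu)=\{0\}$. In case (c) it satisfies $\sigma=2\lambda$. Each conclusion contradicts Lemma~\ref{lem:sym}.

\emph{Step 2. Choice of two slopes.}
The sets increase with $\eta$. So if the statement fails, it fails for $\eta=1/n$ and some $\delta_n$, for every $n$. Write $A_n$ for the corresponding set. There are $\theta_n\in A_n$, a version $\mu_n$ as in (A1), and a vector $e_n$ tangent to $A_n$ at $\theta_n$ which violates the statement. In case (c) any tangent vector will do. Note that $\mu_n\Rightarrow\mu$.

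In case (b) let $T_n$ be the Gaussian space of $\mu_n$. By Lemma~\ref{lem:cont}, $T_n\to\wT(\mu)$, so $T_n^\perp\subset\mathcal C$ for large $n$. In the other cases put $T_n:=\{0\}$. Let $\Pi_n$ be the projection onto $T_n$, and set
\[
 \tau_n:=|(I-\Pi_n)e_n|>0,\qquad U_n:=\{u\in T_n:|u|\le2/\tau_n\}.
\]

Fix a large $n$. Let $f_p\in\G$ be the normalising map with slope $\theta_n$ and level $r_{\theta_n}(p)$ that leads to $\mu_n$. Let $s(p)$ be the ratio $b/a$ of its scales, so that $s(p)\to\infty$ as $p\downarrow0$. By Lemma~\ref{lem:ext}, $f_p\pi/p$ converges vaguely on $\R^k$ to an extension $\rho_n$ of $\mu_n$. Lemma~\ref{lem:sym} provides maps $h_u\in\G$, continuous in $u\in T_n$, with slope $u$, unit scales and $h_u\rho_n=\rho_n$; here $h_0=I$. The set $U_n$ is compact. By Lemma~\ref{lem:ext} we can therefore choose first $q\in(1-1/n,1)$ and then $\bar p<\delta_n$ so that, for all $p\le\bar p$ and $u\in U_n$,
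\begin{gather}
 d_P(f_p\pi_{\theta_n,r_{\theta_n}(p)},\mu)\le2/n,\qquad
 d_H(h_uf_p\pi/p,\ \mu_n)\le1/n,\label{eq:close}\\
 s(qp)\le2s(p),\qquad
 \|h_uf_pf_{qp}^{-1}h_{u'}^{-1}-I\|\le1/n,\quad\text{where } u':=\frac{s(qp)}{s(p)}u.\label{eq:slow}
\end{gather}
Here $d_H$ is a fixed metric for vague convergence on $H$.

Take a continuity point $r_0$ of $\oF_{\theta_n}$ with $0<\oF_{\theta_n}(r_0)\le\bar p$, and put
\[
 p_0:=(1-1/n)\oF_{\theta_n}(r_0),\qquad p_i:=q^ip_0.
\]
For $\theta_n'\in A_n\setminus\{\theta_n\}$ write $w:=(I-\Pi_n)(\theta_n'-\theta_n)$ and $u_i:=s(p_i)\Pi_n(\theta_n'-\theta_n)$. We choose $\theta_n'$ so close to $\theta_n$, and in a direction so close to $e_n$, that
\begin{gather}
 |w|\ge\tfrac12\tau_n|\theta_n'-\theta_n|,\qquad
 s(p_0)|\theta_n'-\theta_n|\le1/n,\qquad \|h_{u_0}-I\|\le1/n,\label{eq:choice}\\
 p_0<\oF_{\theta_n'}(r_0)<\delta_n,\qquad
 \mathbf P\bigl(\{L_{\theta_n'}>r_0\}\,\triangle\,\{L_{\theta_n}>r_0\}\bigr)\le p_0/n.\label{eq:start}
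\end{gather}
In case (a) we can also require $w\in\mathcal C$. In case (b) this holds automatically.

\emph{Step 3. A chain with small steps.}
Let $\vartheta\in\{\theta_n,\theta_n'\}$ and $p\le p_0$. Then $r_\vartheta(p)>r_0$. A law within distance $\eta$ of $\mu$ gives mass at most $3\eta$ to each hyperplane $\{v=\text{const}\}$. Applying (A2) at levels increasing to $r_\vartheta(p)$ gives
\begin{equation}\label{eq:atoms}
 (1-3/n)p\le\oF_\vartheta(r_\vartheta(p))\le p.
\end{equation}
Let $\pi_i'$ be the law of $X$ given $L_{\theta_n'}>r_{\theta_n'}(p_i)$. Use (A2) to choose $f_i'\in\G$ with slope $\theta_n'$, level $r_{\theta_n'}(p_i)$ and $d_P(f_i'\pi_i',\mu)\le2/n$. Define
\[
 \tilde f_i:=h_{u_i}f_{p_i},\qquad g_i:=f_i'\tilde f_i^{-1}.
\]
The map $\tilde f_i$ has slope $\theta_n+\Pi_n(\theta_n'-\theta_n)$ and the same scales as $f_{p_i}$. By \eqref{eq:comp}, $g_i$ has slope $s(p_i)w$, which is unbounded in $i$. Hence there is a first index $i(n)$ with $\|g_{i(n)}-I\|>\ve$.

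Now let $n\to\infty$. By \eqref{eq:start} and \eqref{eq:atoms}, the laws $\pi_0'$ and $\pi_{\theta_n,r_{\theta_n}(p_0)}$ are at total variation distance $O(1/n)$. The slope of $f_0'f_{p_0}^{-1}$ tends to zero by \eqref{eq:choice}. Lemma~\ref{lem:types} gives $f_0'f_{p_0}^{-1}\to I$, so $g_0\to I$ and $i(n)\ge1$ for large $n$. Likewise, $\pi_i'$ and $\pi_{i+1}'$ are at distance $O(1/n)$ uniformly in $i$, and $f_{i+1}'(f_i')^{-1}$ has slope zero. Applying the same lemma along arbitrary sequences of indices, we get
\[
 \sup_i\|f_{i+1}'(f_i')^{-1}-I\|\longrightarrow0.
\]
For $i<i(n)$ we have $s(p_i)|w|\le1/3$. Thus $u_i,u_{i+1}\in U_n$ by \eqref{eq:choice} and \eqref{eq:slow}, and $\|\tilde f_i\tilde f_{i+1}^{-1}-I\|\le1/n$. The identity
\[
 g_{i+1}=\bigl(f_{i+1}'(f_i')^{-1}\bigr)\,g_i\,\bigl(\tilde f_i\tilde f_{i+1}^{-1}\bigr)
\]
now shows that $\|g_{i(n)}-I\|\to\ve$. Along a subsequence, $g_{i(n)}\to g\in\G$ with $\|g-I\|=\ve$.

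\emph{Step 4. The contradiction.}
Take $i=i(n)$. By \eqref{eq:close} and \eqref{eq:atoms}, both $\tilde f_i\pi/p_i$ and $f_i'\pi/p_i$ converge vaguely on $H$ to $\mu$. The second measure is the image of the first under $g_i$. Hence $g$ is a local symmetry. In cases (a) and (b) its slope lies in the closed cone $\mathcal C$, so $g\in K$.

In case (c), let $r,a,b,m$ and $r',a',b',m'$ be the parameters of $f_{p_i}$ and $f_i'$. Then $(b'/b)^2=(a'/a)(r'/r)$. Since $\|g_i-I\|\le1/2$, the first coordinate of $g_i(0)$ yields
\[
 |r+(\theta_n'-\theta_n)^\top m-r'|\le a'\le2a.
\]
For fixed $n$ we have $m=O(r)$ and $a/r=(a/b)^2\to0$ as $p\downarrow0$. By taking $\bar p$ and $|\theta_n'-\theta_n|$ small enough in Step 2, we therefore ensure $|r'/r-1|\le1/n$. So $g\in K$ in this case as well. This contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i) and (ii)]
We use the following covering argument. Take any set of limit slopes, fix a limit law for each, and assign to each such law $\mu$ a radius $\eta(\mu)>0$ small enough for Proposition~\ref{pr:key}. The Prokhorov metric is separable, so countably many of the open balls with these centres and radii cover all the chosen laws. If the law of $\theta$ lies in the ball around $\mu$, then $\theta\in A(\mu,\eta(\mu),1/l)$ for some integer $l$. Thus countably many sets $A(\mu,\eta(\mu),1/l)$ cover the given slopes. The same holds for Berman slopes and the sets $A^B$.

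If $\mu$ has rank $0$ and is not of gamma type, then $\wT(\mu)=\{0\}$ by Lemma~\ref{lem:sym}. By Proposition~\ref{pr:key}(a) the covering sets then have only isolated points, which proves (i) for $j=0$. If $\mu$ is of gamma type, then $\dim\wT(\mu)\le1$, and part (a) with Lemma~\ref{lem:rect} gives the first claim of (ii). Part (c) gives the second.

Let $j\ge1$, let $\Theta_j$ be the set of limit slopes of rank $j$, and fix $\ve>0$. For a law $\mu$ of rank $j$ we take $\eta=\eta(\mu)<1/4$ so small that two further conditions hold. All laws within distance $\eta$ of $\mu$ are non-degenerate. All versions of rank $j$ within this distance have Gaussian projections within $\ve/2$ of that of $\mu$, which is possible by Lemma~\ref{lem:cont}. Then $A(\mu,\eta,\delta)\cap\Theta_j$ satisfies (T2) by (A1), and it satisfies (T1) by Proposition~\ref{pr:key}(b). It remains to show that this set is closed in $\Theta_j$.

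Let $\theta_i\in A(\mu,\eta,\delta)$ tend to $\theta\in\Theta_j$, and suppose that $0<\oF_\theta(r)<\delta$. Put $r_i:=r+|\theta_i-\theta|^{1/2}$. The indicators of $\{L_{\theta_i}>r_i\}$ converge pointwise to that of $\{L_\theta>r\}$, so $\pi_{\theta_i,r_i}\to\pi_{\theta,r}$ in total variation. Choose $g_i$ with slope $\theta_i$, level $r_i$ and $d_P(g_i\pi_{\theta_i,r_i},\mu)\le\eta+o(1)$. The first scales $a_i$ are bounded away from zero, since otherwise the first coordinate would diverge in probability along a subsequence. Replacing the slope and level of $g_i$ by $\theta$ and $r$ therefore changes $g_i(X)$ by a term that tends to zero. This proves (A2) for $\theta$.

Next let $r$ tend to the endpoint of $L_\theta$, and take maps that attain the infimum in (A2) up to $o(1)$. They differ from the normalising maps of $\theta$ by maps $(v,y)\mapsto(\alpha v,\beta y+d)$. Since $j\ge1$, neither $V$ nor $Y$ has an atom. The image laws keep mass at least $1/2$ in a fixed ball, so $\alpha$, $\beta$ and $d$ stay bounded. A limit point of these maps sends the limit law of $\theta$ to a law within distance $\eta$ of $\mu$. That law is non-degenerate, so the limiting $\alpha$ and $\beta$ are positive. This proves (A1).
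\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
We return to the sphere. The use of (T2) below is in the spirit of the extension theorem of \cite{ALP}. For $n\ge1$, let $(A_i^n)_i$ be a cover of $E$ by non-empty sets as in Definition~\ref{de:field}, with tolerance $2^{-n}$. Let $\Pi_i^n$ be one of the projections $\Pi_\xi$, $\xi\in A_i^n$.

Write $x=s\zeta$ with $s=|x|$ and $\zeta\in\Sp$. If $s<1$ or $\dist(\zeta,E)\ge s^{-1/2}$, put $W(x):=1$. Otherwise, let $i_n$ be the least $i$ with $\dist(\zeta,A_i^n)<s^{-1/2}$. Let $n_*$ be the largest integer in $[1,s]$ such that
\[
 \|\Pi^n_{i_n}-\Pi^{n+1}_{i_{n+1}}\|\le2^{1-n}\qquad\text{for all }n<n_*,
\]
and put $\Pi(x):=\Pi^{n_*}_{i_{n_*}}$. Let $z(x)$ be the lexicographically first point nearest to $\zeta$ in the closure of $A^1_{i_1}$. Define
\[
 W(x):=1+\ve\exp\bigl\{-\tfrac12s^2\,|(I-\Pi(x))(\zeta-z(x))|^2\bigr\}.
\]
This is a Borel function with values in $[1,1+\ve]$. Let $X$ have density proportional to $W(x)e^{-|x|^2/2}$.

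Fix $\xi\in E$, $v>0$ and $y\in\xi^\perp$, and let $x=(r+v/r)\xi+y$ with $r\to\infty$. Then $s(\zeta-\xi)\to y$. The sets $A_i^l$ are relatively closed, so those which do not contain $\xi$ are at positive distance from it. Hence, for fixed $n$ and large $r$, each $i_l$ with $l\le n$ is the least index with $\xi\in A^l_{i_l}$. It follows that $n_*\ge n$ and $\|\Pi(x)-\Pi_\xi\|\le2^{-n}+2^{2-n}$. Thus $\Pi(x)\to\Pi_\xi$.

Moreover, $|z(x)-\xi|\le2|\zeta-\xi|=O(1/s)$. A set and its closure have the same tangent vectors at $\xi$, so (T1) gives $s(I-\Pi_\xi)(z(x)-\xi)\to0$. Consequently
\[
 W(x)\longrightarrow1+\ve\exp\{-|(I-\Pi_\xi)y|^2/2\}.
\]
Given $\xi^\top X>r$, the pair $(v,y)$ has density proportional to $W(x)\exp\{-v-v^2/(2r^2)-|y|^2/2\}$. Dominated convergence gives \eqref{eq:cev} with $a=1/r$, $b=1$ and $m=0$. In the limit, $V$, $\Pi_\xi Y$ and $(I-\Pi_\xi)Y$ are independent. The second is standard Gaussian. The third is a proper mixture of two centred spherical Gaussian laws, with variances $1$ and $1/2$. Therefore $e^\top Y$ is Gaussian only for $e\in T_\xi$, and the Gaussian space is $T_\xi$. The limit is not of gamma type, because $Y$ is symmetric and independent of $V$.
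\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:dim} and~\ref{cor:plane}]
All claims but the converse in Corollary~\ref{cor:dim} are immediate from Theorem~\ref{th:main}(i),(ii) and Definition~\ref{de:rank}. For the converse, write the union as $\bigcup_iK_i$, where each $K_i$ is a compact subset of one submanifold $M_i$. On $K_i\setminus\bigcup_{l<i}K_l$ use the tangent spaces of $M_i$. This set is a countable union of compact sets on which those spaces oscillate arbitrarily little. We obtain a tangent field, and Theorem~\ref{th:main}(iii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:free}]
Let $\pk{R>r}=e^{-r^2/2}$ for $r\ge0$, and let $Y_i\sim\nu_i$ be independent of $R$. Choose $r_i$ such that $r\,\xi_l^\top\xi_i+\sqrt r\le r-1$ for all $r>r_i$ and $l<i$. Let $X$ have law proportional to $\sum_i2^{-i}\pi_i$, where
\[
 \pi_i(B):=\pk{R\xi_i+Y_i\in B,\ R>r_i,\ |Y_i|\le\sqrt R}.
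\]
Fix $l$. For large $r$ and all $i\ne l$,
\[
 \pi_i\{x:\xi_l^\top x>r\}\le\pk{R>r+1}=o(\pk{R>r}).
\]
For $i>l$ this follows from the choice of $r_i$, and for the finitely many $i<l$ it follows from $\xi_l^\top\xi_i<1$. On the other hand, $\pi_l\{x:\xi_l^\top x>r\}\sim\pk{R>r}$. So only $\pi_l$ contributes to the limit, and \eqref{eq:cev} holds as claimed with $a=1/r$, $b=1$ and $m=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Directions of rank $k-1$ have the stated property. By Theorem~\ref{th:main}(i), the other limit directions outside $\mathcal G(X)$ are covered by countably many sets $A$ satisfying (T1). A vector tangent to $A\cap M$ at $\xi$ lies both in $T_\xi$ and in the tangent space of $M$. Where the stated inclusion fails, the intersection of these spaces has dimension at most $j-1$. Apply Lemma~\ref{lem:rect} to the set of such points of $A\cap M$.
\end{proof}

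\appendix
\section{Auxiliary results}
The first two lemmas are standard.

\begin{lem}\label{lem:rect}
Let $A$ be a subset of a Euclidean space. Suppose that for each $x\in A$ there is a $j$-dimensional subspace within distance $1/2$ of every vector tangent to $A$ at $x$. Then $A$ is countably $j$-rectifiable.
\end{lem}
\begin{proof}
Let $T$ range over a countable dense family of $j$-dimensional subspaces, and let $l$ range over the positive integers. By compactness of the sphere, the sets
\[
 \{x\in A:\ \dist(x'-x,T)\le\tfrac34|x'-x|\ \text{ for all }x'\in A\text{ with }|x'-x|<1/l\}
\]
cover $A$. On a subset of one of them with diameter less than $1/l$, the projection onto $T$ is injective and has a Lipschitz inverse.
\end{proof}

\begin{lem}\label{lem:types}
Let $g_n\in\G$ have slopes tending to zero. Suppose that $\nu_n\Rightarrow\mu$ and $g_n\nu_n\Rightarrow\mu'$, where $\mu$ and $\mu'$ are non-degenerate laws. Then $g_n$ converges to the unique $g\in\G$ with slope zero and $g\mu=\mu'$. If $\mu'=\mu$, then $g_n\to I$.
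\end{lem}
\begin{proof}
Let $\theta_n$ be the slope of $g_n$. The shears $(v,y)\mapsto(v+\theta_n^\top y,y)$ do not change the limit of $\nu_n$. The remaining factor of $g_n$ is increasing and affine in each coordinate. Apply the convergence of types theorem \cite[Proposition~0.2]{Resnick} coordinatewise.
\end{proof}

The next two lemmas are stated for $V$ unit exponential and pass to versions by conjugation. The first is essentially contained in \cite{HR}.

\begin{lem}\label{lem:ext}
Let $\theta$ be a limit slope with limit law $\mu$, and let $f_p$ be its normalising map at level $r_\theta(p)$. As $p\downarrow0$, we have $f_pf_{pe^{-t}}^{-1}\to\gamma_t$ for each $t\in\R$, where $(\gamma_t)$ is the flow of a field
\[
 D_0=\partial_v+(\kappa y+\psi)^\top\nabla_y,\qquad \kappa\in\R,\quad\psi\in\R^{k-1}.
\]
Moreover, $f_p\pi/p$ converges vaguely on $\R^k$ to a measure $\rho$ with $\rho|_H=\mu$, $\gamma_t\rho=e^t\rho$ and $\rho\{v>t\}=e^{-t}$ for all $t\in\R$.
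\end{lem}
\begin{proof}
Since $V$ has no atoms, the largest atom of $L_\theta$ given $L_\theta>r$ tends to zero. Hence $\oF_\theta(r_\theta(p))\sim p$. For $t>0$, the law of $X$ given $L_\theta>r_\theta(pe^{-t})$ converges to $\mu$ under $f_{pe^{-t}}$ and to $\mu(\cdot\mid v>t)$ under $f_p$. The latter law is non-degenerate for small $t$. For such $t$, Lemma~\ref{lem:types} gives the limit $\gamma_t$, which has slope zero and adds $t$ to $v$. The same lemma shows that $\gamma_t\to I$ as $t\downarrow0$. Composition and inversion extend the convergence to all $t$ and give a continuous one-parameter group. Its generator has the stated form. Finally,
\[
 \frac{f_p\pi}{p}=e^{-t}\bigl(f_pf_{pe^{-t}}^{-1}\bigr)\frac{f_{pe^{-t}}\pi}{pe^{-t}}.
\]
So $f_p\pi/p\to e^{-t}\gamma_t\mu$ vaguely on $\{v>t\}$ for every real $t$, and the remaining claims follow.
\end{proof}

\begin{lem}\label{lem:sym}
Let $\mu$ be a limit law with extension $\rho$, and write $\hh=\hh(\mu)$. An element of $\hh$ is determined by its tilt, and exactly one of the following holds.
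\begin{itemize}
\item[(1)] $\hh=\{0\}$, and $\mu$ has rank $0$.
\item[(2)] $\hh\ne\{0\}$, and $\sigma=\lambda=0$ throughout $\hh$. The rank of $\mu$ is $\dim\hh$ and its Gaussian space is $\wT(\mu)$. For $u\in\wT(\mu)$, the time-one map $h_u$ of the field with tilt $u$ has slope $u$, has unit scales and preserves $\rho$.
\item[(3)] $\dim\hh=1$, each non-zero element of $\hh$ has exactly one of $\sigma,\lambda$ non-zero, and $\mu$ is of gamma type.
\end{itemize}
\end{lem}
\begin{proof}
The space $\hh$ is closed under brackets. By Lemma~\ref{lem:ext}, $\int D_0\phi\,d\mu=\int\phi\,d\mu$ for $\phi\in C_c^\infty(H)$, and hence $[D_0,\hh]\subset\hh$. So $\hh$ is invariant under conjugation by $\gamma_t$. Every compact set is moved into $H$ by some $\gamma_t$. Therefore $\int D\phi\,d\rho=0$ for all $D\in\hh$ and $\phi\in C_c^\infty(\R^k)$, which means that the flow of $D$ preserves $\rho$. We record two consequences.

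(F1) \emph{If $D\in\hh$ has tilt zero, then $D=0$.} Its flow acts separately on $v$ and on $y$. It preserves $e^{-v}dv$, so it fixes $v$. It then preserves the non-degenerate law of $Y$, so it fixes $y$.

(F2) \emph{If $D=(e^\top y+c)\partial_v\in\hh$, then $D=0$.} We have $\rho\{v+s(e^\top y+c)>t\}=e^{-t}$ for all $s,t$. Letting $s\to\pm\infty$, Fatou's lemma gives $\rho\{e^\top y+c\ne0\}\le2e^{-t}$ for all $t$. Non-degeneracy forces $e=0$ and $c=0$.

For $D\in\hh$,
\[
 [D_0,D]=(\kappa e^\top y+\sigma+e^\top\psi)\,\partial_v+(\lambda\psi-\kappa d)^\top\nabla_y.
\]
This field has tilt $\kappa e$, so it equals $\kappa D$ by (F1). If $\kappa\ne0$, comparing coefficients gives $\sigma=\lambda=0$ and $d=0$, and then $D=0$ by (F2). Suppose now that $\hh\ne\{0\}$. Then $\kappa=0$ and
\begin{equation}\label{eq:rel}
 \sigma=-e^\top\psi,\qquad\lambda\psi=0\qquad\text{throughout }\hh.
\end{equation}
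Put $z:=y-v\psi$. The relation $\gamma_t\rho=e^t\rho$ shows that $\rho=e^{-v}dv\,\nu(dz)$, where $\nu$ is the law of $Z_0:=Y-V\psi$. Thus $Z_0$ is non-degenerate and independent of $V$. Also $Dv=e^\top z+c$ by \eqref{eq:rel}. If a map preserving $\rho$ has first coordinate $v+\varphi(z)$, then
\begin{equation}\label{eq:mgf}
 \E\, e^{\varphi(Z_0)}=\rho\{v+\varphi(z)>0\}=1.
\end{equation}

Suppose first that some $D\in\hh$ has $(\sigma,\lambda)\ne(0,0)$. By \eqref{eq:rel}, one of the linear forms $\sigma,\lambda$ vanishes on all of $\hh$. If $\dim\hh\ge2$, there is a non-zero $D'\in\hh$ with $\sigma'=\lambda'=0$. The bracket $[D,D']$ has tilt $(\lambda-\sigma)e'$ and $y$-component $-\lambda d'$. By (F1) it equals $(\lambda-\sigma)D'$, so $(2\lambda-\sigma)d'=0$. Then $d'=0$, contrary to (F2). Hence $\dim\hh=1$.

Normalise $D$ so that $\sigma+\lambda=-1$. By \eqref{eq:rel}, $D(Dv)=-Dv-\alpha$ for a constant $\alpha$. The function $x:=e^\top z+c+\alpha$ satisfies $Dx=-x$ and $Dv=x-\alpha$. At time $s$ the flow therefore has first coordinate $v+(1-e^{-s})x-\alpha s$. By \eqref{eq:mgf},
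\[
 \E\, e^{u\,x(Z_0)}=(1-u)^{-\alpha},\qquad u<1.
\]
Here $\alpha$ is the variance of $x(Z_0)$, so $\alpha>0$. Thus $x(Z_0)=e^\top Y+\sigma V+c+\alpha$ is a gamma variable independent of $V$, with $\sigma\in\{0,-1\}$.

Suppose next that $\sigma=\lambda=0$ throughout $\hh$, and let $j:=\dim\hh$. The flow of $D$ is
\[
 (v,y)\mapsto\bigl(v+s(e^\top y+c)+\tfrac12s^2e^\top d,\ y+sd\bigr),
\]
which gives the claims about $h_u$. Since $e^\top\psi=0$, formula \eqref{eq:mgf} shows that $e^\top Y+c$ is centred normal with variance $-e^\top d$. This variance is positive for $D\ne0$. The bracket of two elements is $(e'^\top d-e^\top d')\partial_v$, which vanishes by (F1). So $-e^\top d'$ defines an inner product on $\hh$.

Choose an orthonormal basis $D_1,\dots,D_j$. Use the affine coordinates $y_1:=(e_i^\top y+c_i)_{i\le j}$ and $y_2$, where $y_2$ is a basis of the linear forms that vanish on $d_1,\dots,d_j$. Then $\psi=(0,\psi_2)$ and $D_i=y_{1,i}\partial_v-\partial_{y_{1,i}}$. Put
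\[
 \omega:=v+|y_1|^2/2,\qquad z_2:=y_2-\omega\psi_2.
\]
In the coordinates $(\omega,y_1,z_2)$, the flows of the $D_i$ translate $y_1$, and $\gamma_t$ translates $\omega$. Consequently, for some measure $\nu_2$,
\begin{equation}\label{eq:prod}
 \rho=e^{-\omega}d\omega\,dy_1\,\nu_2(dz_2)=e^{-v}dv\ e^{-|y_1|^2/2}dy_1\ \nu_2(dz_2).
\end{equation}
Restricting to $H$ gives the representation \eqref{eq:rank}.

Conversely, suppose that \eqref{eq:rank} holds for some $j\ge1$. Then $\mu$ is the restriction to $H$ of a measure of the form \eqref{eq:prod}, so the $j$ fields $y_{1,i}\partial_v-\partial_{y_{1,i}}$ belong to $\hh$. They have $\sigma=\lambda=0$. Hence the rank is $0$ in cases (1) and (3). In case (2), the space attached to any representation is contained in $\wT(\mu)$, and we have constructed one for which it equals $\wT(\mu)$.
\end{proof}

\begin{lem}\label{lem:cont}
Let $\mu_n$ and $\mu$ be versions of limit laws, all of the same rank $j\ge1$. If $\mu_n\Rightarrow\mu$, then the Gaussian spaces of $\mu_n$ converge to that of $\mu$.
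\end{lem}
\begin{proof}
By Lemma~\ref{lem:sym}, the spaces $\hh(\mu_n)$ and $\hh(\mu)$ have dimension $j$. The identities $\int D\phi\,d\mu_n=0$ pass to the limit. So every limit point of $\hh(\mu_n)$ is contained in $\hh(\mu)$, and hence equals it. The tilt map is injective on $\hh(\mu)$, and therefore $\wT(\mu_n)\to\wT(\mu)$.
\end{proof}

\end{document}
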